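\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remarks}[Theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Strongly integrable series without chaining]
{Convergence of strongly integrable series under an increment condition: a proof without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Maximal inequalities; almost sure convergence; exponential Orlicz norm; subgaussian series}

\begin{abstract}
We give a short proof of the maximal inequality and convergence theorem of Boukhari and Malti for random series whose increments are bounded, in the Orlicz norm of $e^{x^2}-1$, by a power of a sum of weights. Dudley's entropy theorem is replaced by one triangle inequality, applied to a block of terms that maximizes a H\"older quotient. The argument is self-contained, covers every positive exponent and gives a smaller constant.
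\end{abstract}

\maketitle

\section{Introduction}

Let $\{X_k,\ k\ge1\}$ be real random variables on a probability space $(\Omega,\mathcal F,P)$, let $\{u_k,\ k\ge1\}$ be positive numbers, and put
$$
S_0=U_0=0,\qquad S_n=\sum_{k=1}^nX_k,\qquad U_n=\sum_{k=1}^nu_k .
$$
Write $\|\cdot\|_\varphi$ for the Orlicz norm associated with $\varphi(x)=e^{x^2}-1$. We consider series which satisfy, for some $\alpha>0$,
\begin{equation}\label{inc}
\|S_m-S_n\|_\varphi\le (U_m-U_n)^\alpha,\qquad 0\le n<m<\infty .
\end{equation}
The weighted subgaussian series of Chow \cite{chow} and Azuma \cite{az} are examples, with $\alpha=1/2$. Boukhari and Malti \cite[Theorem 2.3]{bm} showed that \eqref{inc} alone implies a maximal inequality with constant $8C(\alpha)$, where
\begin{equation}\label{C}
C(\alpha)=\frac{2^{2\alpha+2}}{\sqrt\alpha}\int_{\sqrt{\alpha\ln3}}^\infty x^2e^{-x^2}\,dx,
\end{equation}
and that the series converges in norm and almost surely when $\sum u_k<\infty$. They estimate covering numbers and apply the Orlicz form of Dudley's theorem \cite{dud}, \cite[Chapter 11]{lt}, which rests on chaining.

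The other methods known to us for bounds of this kind also pass through a sequence of scales. M\'oricz \cite{mor} and M\'oricz, Serfling and Stout \cite{mss} use bisection and induction. Garsia, Rodemich and Rumsey \cite{grr} control a function by a double integral of its increments, by constructing a sequence of points recursively. More recently, Friz and Seeger \cite{fs} obtain H\"older bounds from averages over shrinking intervals, and Cox and van Winden \cite{cvw} deduce the Kolmogorov--Chentsov theorem from an embedding proved by chaining.

In this note a single step suffices. We pick a block of terms on which $|S_t-S_s|/(U_t-U_s)^{\alpha/2}$ is largest. By maximality, trimming a little from each end changes its sum by at most one half. Many blocks therefore have a large sum, and this is detected by an average $W$ whose expectation is at most $2$.

Both ingredients have antecedents. The average $W$ is a discrete form of the double integral of \cite{grr}, which is the closest earlier work, and inequality \eqref{key} below is of the type proved there. Choosing two points at which a H\"older quotient is maximal, or nearly so, is a familiar device in regularity theory; see Simon \cite{sim} and, in connection with Morrey's inequality, Hynd and Seuffert \cite{hs}. Our contribution is to combine the two so that the iteration disappears. No result of these papers is used.

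Section 2 proves the theorem of Boukhari and Malti in full, with the constant divided by at least $\sqrt{2\pi}$. In section 3 we deduce their theorem on subgaussian series.

\section{Maximal inequality and convergence of $L^\varphi$-valued series}

The space $L^\varphi(\Omega)$ consists of the random variables $Y$ for which $\|Y\|_\varphi=\inf\{c>0:\ \mathbb E\,\varphi(|Y|/c)\le1\}$ is finite. By monotone convergence, for $c>0$,
\begin{equation}\label{norm}
\|Y\|_\varphi\le c\quad\Longleftrightarrow\quad \mathbb E\exp\{Y^2/c^2\}\le2 .
\end{equation}
Fatou's lemma then shows that a bound $\|Y_k\|_\varphi\le c$ passes to almost sure limits.

\begin{Theorem}\label{main}
Assume \eqref{inc} for some $\alpha>0$ and set $K(\alpha)=2\sqrt{1+8/\alpha}$. Then, for $0\le n<m<\infty$,
\begin{equation}\label{max}
\Bigl\|\sup_{n\le s<t\le m}|S_t-S_s|\Bigr\|_\varphi\le K(\alpha)\Bigl(\sum_{k=n+1}^mu_k\Bigr)^\alpha .
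\end{equation}
If moreover $\mathbf u:=\sum_{k\ge1}u_k<\infty$, then \eqref{max} also holds for $m=\infty$, the supremum being taken over finite $s,t$. In that case $S_n$ converges almost surely and in $L^\varphi(\Omega)$ to a limit $S_\infty$ with $\|S_\infty\|_\varphi\le\mathbf u^\alpha$.

The constant satisfies $K(\alpha)\le 8C(\alpha)/\sqrt{2\pi}$ for every $\alpha>0$.
\end{Theorem}

\begin{proof}
\emph{The maximal inequality.} We show that
\begin{equation}\label{hold}
H_{n,m}:=\sup_{n\le s<t\le m}\frac{|S_t-S_s|}{(U_t-U_s)^{\alpha/2}}
\quad\text{satisfies}\quad
\|H_{n,m}\|_\varphi\le K(\alpha)(U_m-U_n)^{\alpha/2}.
\end{equation}
This implies \eqref{max}, because $U_t-U_s\le U_m-U_n$. Shifting the indices, we may take $n=0$. Dividing each $u_k$ by $U_m$ and each $X_k$ by $U_m^\alpha$, we may take $U_m=1$. Write $H=H_{0,m}$ and, with the convention $0/0=0$,
$$
W=\sum_{i,j=1}^m u_iu_j\exp\Bigl\{\frac{(S_j-S_{i-1})^2}{|U_j-U_{i-1}|^{2\alpha}}\Bigr\}.
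$$
The weights $u_iu_j$ sum to $1$. Hence $W\ge1$, and $\mathbb EW\le2$ by \eqref{inc} and \eqref{norm}. We claim that, at every point of $\Omega$,
\begin{equation}\label{key}
\exp\{H^2/4\}\le2^{8/\alpha}\,W .
\end{equation}

Fix a point of $\Omega$, at which we may suppose $H>0$, and choose $s<t$ attaining $H$. Put $h=U_t-U_s$ and $r=16^{-1/\alpha}h<h$, and let
$$
A=\{i:\ s<i\le t,\ U_{i-1}-U_s\le r\},\qquad
B=\{j:\ s<j\le t,\ U_t-U_j\le r\}.
$$
The intervals $[U_{k-1},U_k]$ with $k\in A$ cover $[U_s,U_s+r]$, and those with $k\in B$ cover $[U_t-r,U_t]$. So $\sum_{i\in A}u_i\ge r$ and $\sum_{j\in B}u_j\ge r$. For $i\in A$ and $j\in B$, the definition of $H$ gives
\begin{align*}
|S_j-S_{i-1}|&\ge|S_t-S_s|-|S_{i-1}-S_s|-|S_t-S_j|\\
&\ge Hh^{\alpha/2}-2Hr^{\alpha/2}=\tfrac12Hh^{\alpha/2}.
\end{align*}
In particular $j\ne i-1$, and $0<|U_j-U_{i-1}|\le h$. Keeping only the terms of $W$ indexed by $A\times B$, we obtain
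$$
W\ge r^2\exp\Bigl\{\frac{H^2}{4h^\alpha}\Bigr\}.
$$
Set $v=h^\alpha\in(0,1]$, so that $r^2=(v/16)^{2/\alpha}$, and take logarithms:
$$
\frac{H^2}4\le v\ln W+\frac2\alpha\,v\ln\frac{16}v\le\ln W+\frac2\alpha\ln16 .
$$
The last step holds because $\ln W\ge0$ and $v\ln(16/v)$ increases on $(0,1]$. This proves \eqref{key}.

With $q=1+8/\alpha$, Jensen's inequality and \eqref{key} yield
$$
\mathbb E\exp\{H^2/(4q)\}\le\bigl(\mathbb E\exp\{H^2/4\}\bigr)^{1/q}\le\bigl(2^{8/\alpha}\cdot2\bigr)^{1/q}=2 .
$$
Thus $\|H\|_\varphi\le2\sqrt q=K(\alpha)$, which is \eqref{hold}.

\smallskip
\emph{Convergence.} Suppose that $U_\infty:=\mathbf u<\infty$. The suprema in \eqref{max} and \eqref{hold} increase with $m$, so both bounds extend to $m=\infty$ by \eqref{norm} and monotone convergence. In particular $H_{0,\infty}$ is almost surely finite. Since
$$
|S_t-S_s|\le H_{0,\infty}(\mathbf u-U_s)^{\alpha/2},\qquad s<t,
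$$
the sequence $\{S_n\}$ is almost surely Cauchy. Call its limit $S_\infty$. Letting $m\to\infty$ in \eqref{inc}, we get from Fatou's lemma
$$
\|S_\infty-S_n\|_\varphi\le(\mathbf u-U_n)^\alpha,\qquad n\ge0.
$$
The case $n=0$ is the bound on $S_\infty$, and letting $n\to\infty$ gives convergence in $L^\varphi(\Omega)$.

\smallskip
\emph{Comparison of the constants.} In \eqref{C} substitute $x^2=y^2+\alpha\ln3$ with $y\ge0$. As $x\,dx=y\,dy$ and $x\ge y$,
$$
C(\alpha)\ge\frac{2^{2\alpha+2}}{3^\alpha\sqrt\alpha}\int_0^\infty y^2e^{-y^2}\,dy=\Bigl(\frac43\Bigr)^\alpha\sqrt{\frac\pi\alpha}.
$$
Since $(16/9)^\alpha\ge1+\alpha\ln(16/9)\ge1+\alpha/8$, it follows that
$$
\bigl(8C(\alpha)\bigr)^2\ge8\pi(1+8/\alpha)=2\pi K(\alpha)^2 .
$$
The proof is complete.
\end{proof}

\begin{remarks}
(1) Theorem \ref{main} contains every assertion of \cite[Theorem 2.3]{bm}, under the same hypotheses. The maxima there are taken over $n<s<t\le m$, whereas \eqref{max} also allows $s=n$.

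(2) The order $\alpha^{-1/2}$ of the constant as $\alpha\to0$ cannot be improved. Let $g_0,g_1,\ldots$ be independent standard Gaussian variables, and take $N=\lfloor2^{1/\alpha}\rfloor$, $u_k=1/N$ and $X_k=(g_k-g_{k-1})/5$. For $n<m$ we have $\|S_m-S_n\|_\varphi=4/(5\sqrt3)<1/2\le N^{-\alpha}$, so \eqref{inc} holds, and $U_N=1$. On the other hand $\|Y\|_\varphi\ge\mathbb E|Y|$, and $\mathbb E\max_{0\le k\le N}g_k\ge c\sqrt{\ln(N+1)}$ for an absolute constant $c>0$ \cite[Section 3.3]{lt}. The left side of \eqref{max}, with $n=0$ and $m=N$, is therefore at least $\frac c5\sqrt{(\ln2)/\alpha}$.
\end{remarks}

\section{Convergence of series with subgaussian increments}

For a real random variable $Y$, let $\tau(Y)$ be the least $c\ge0$ such that $\mathbb Ee^{\lambda Y}\le e^{c^2\lambda^2/2}$ for all real $\lambda$, with $\tau(Y)=\infty$ if there is none. The variable is subgaussian when $\tau(Y)<\infty$; see \cite{bk}. The following statement recovers \cite[Theorem 4.2]{bm} with smaller constants in the Orlicz bounds.

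\begin{Corollary}
Let $\alpha>0$ and assume that $\tau(S_m-S_n)\le(U_m-U_n)^\alpha$ for $0\le n<m<\infty$. Then \eqref{max} holds with $\sqrt{8/3}\,K(\alpha)$ in place of $K(\alpha)$. If $\mathbf u=\sum_{k\ge1}u_k<\infty$, this remains true for $m=\infty$, and $S_n$ converges almost surely and with respect to both $\|\cdot\|_\varphi$ and $\tau$ to a limit satisfying
$$
\tau(S_\infty)\le\mathbf u^\alpha,\qquad\|S_\infty\|_\varphi\le\sqrt{8/3}\,\mathbf u^\alpha .
$$
\end{Corollary}

\begin{proof}
We use the classical Gaussian linearization of a square. Let $\tau(Y)\le c$ with $c>0$, and let $g$ be a standard Gaussian variable independent of $Y$. By Fubini's theorem,
$$
\mathbb E\exp\Bigl\{\frac{3Y^2}{8c^2}\Bigr\}=\mathbb E\exp\Bigl\{\frac{\sqrt3\,gY}{2c}\Bigr\}\le\mathbb E\exp\Bigl\{\frac{3g^2}8\Bigr\}=2 .
$$
Hence the variables $\sqrt{3/8}\,X_k$ satisfy \eqref{inc}, and Theorem \ref{main} gives all the conclusions that do not involve $\tau$. When $\mathbf u<\infty$, Fatou's lemma applied to $e^{\lambda(S_m-S_n)}$ as $m\to\infty$ yields $\tau(S_\infty-S_n)\le(\mathbf u-U_n)^\alpha$ for all $n\ge0$. This gives the remaining ones.
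\end{proof}

\begin{thebibliography}{99}

\bibitem{az} Azuma, K. 1967. Weighted sums of certain dependent random variables. T\^ohoku Math. J. 19, 357--367.

\bibitem{bm} Boukhari, F., Malti, D. 2017. Convergence of series of strongly integrable random variables and applications. arXiv:1708.05834.

\bibitem{bk} Buldygin, V., Kozachenko, Yu. 2000. Metric Characterization of Random Variables and Random Processes. Amer. Math. Soc., Providence.

\bibitem{chow} Chow, Y. S. 1966. Some convergence theorems for independent random variables. Ann. Math. Statist. 37, 1482--1493.

\bibitem{cvw} Cox, S., van Winden, J. 2024. Sharp supremum and H\"older bounds for stochastic integrals indexed by a parameter. arXiv:2409.13615.

\bibitem{dud} Dudley, R. M. 1967. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal. 1, 290--330.

\bibitem{fs} Friz, P. K., Seeger, B. 2021. Besov rough path analysis (with an appendix by P. Zorin-Kranich). arXiv:2105.05978.

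\bibitem{grr} Garsia, A. M., Rodemich, E., Rumsey, H., Jr. 1970. A real variable lemma and the continuity of paths of some Gaussian processes. Indiana Univ. Math. J. 20, 565--578.

\bibitem{hs} Hynd, R., Seuffert, F. 2018. Extremal functions for Morrey's inequality. arXiv:1810.04393.

\bibitem{lt} Ledoux, M., Talagrand, M. 1991. Probability in Banach Spaces. Springer, Berlin.

\bibitem{mor} M\'oricz, F. 1976. Moment inequalities and the strong laws of large numbers. Z. Wahrsch. Verw. Gebiete 35, 299--314.

\bibitem{mss} M\'oricz, F., Serfling, R. J., Stout, W. F. 1982. Moment and probability bounds with quasi-superadditive structure for the maximum partial sum. Ann. Probab. 10, 1032--1040.

\bibitem{sim} Simon, L. 1997. Schauder estimates by scaling. Calc. Var. Partial Differential Equations 5, 391--407.

\end{thebibliography}

\end{document}
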